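# Hidden Rows and Matching Error Bounds for Distributed Compressed Sensing with One-Bit Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ unit vectors in $\mathbb R^n$ have a joint support of size at most $s$, and let the $l$-th one be observed through $m_l\ge s$ one-bit Gaussian measurements. We give an explicit formula for the error of each signal in a fixed ensemble. For $L\le e^s$, a polynomial-time algorithm attains it with high probability. For $n\ge Cs$, $L\le\ln(en/s)$ and supports of size at most $s/2$, no decoder beats it on a slight perturbation of the ensemble, even if it knows this perturbation up to a row permutation. Both statements hold up to absolute constants in the errors and in the $m_l$. For random ensembles with Gaussian entries, $n\ge Cs$ and $2\le L\le e^s$, a small error $\varepsilon$ takes $\Theta(s/\varepsilon+s\ln(en/s)/L)$ measurements per signal. The corresponding statement for $L=1$ is false for Gaussian matrices.

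## 1 Introduction

One-bit compressed sensing [4] asks how well an $s$-sparse unit vector $\mathbf x\in\mathbb R^n$ is determined by the $m$ bits
$$\mathbf y=\operatorname{sign}(\mathbf A\mathbf x).$$
Even if the support is known, counting sign patterns rules out errors below the order $s/m$ [10]. For Gaussian $\mathbf A$, iterative hard-thresholding reaches this order up to logarithmic factors [16]. One of these factors, $\ln(en/s)$, is associated with locating the support.

Distributed compressed sensing [1] tries to share this cost among $L$ sensors whose signals have a common support. Maly and Palzer [15] combined the two models. They showed that one hard-thresholding step recovers all jointly sparse ensembles with root-mean-square error $\varepsilon$ from
$$m\gtrsim \varepsilon^{-4}\Big(s+\frac{s\ln(en/s)}{L}\Big)\tag{1}$$
Gaussian measurements per signal. They point out that the error may concentrate on one signal, and that the gain from joint recovery should depend on how the signals fill the support. In their experiments on random ensembles, the transition to good recovery sharpens as $L$ grows. They also ask for an analysis of methods beyond a single thresholding step, for which there is numerical evidence in [12].

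These observations raise a question that a worst-case bound cannot answer. In a given ensemble, how much can each signal gain from the measurements of the others?

### 1.1 Contribution

We show that the answer is governed by a set of *hidden rows* of the signal matrix. Hidden rows act as noise at every sensor, and this noise in turn keeps them hidden. The error of the $l$-th signal is its norm on these rows plus $s/m_l$.

Theorem 2 proves this as a local lower bound for all decoders, provided that $n\ge Cs$, $L\le\ln(en/s)$ and the support has size at most $s/2$. Theorem 3 attains it in polynomial time for $L\le e^s$. No logarithmic factor separates the two bounds. In contrast to (1), our upper bounds concern a fixed ensemble and are not uniform.

Theorem 5 evaluates the error for the random ensembles of [15]. Put $H=s\ln(en/s)$ and let $Cs\le n\le e^s$.

* For $2\le L\le e^s$ and small $\varepsilon$, the right-hand side of (1) can be replaced by $s/\varepsilon+H/L$. No choice of matrices improves on this.
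* One signal with $m\ge H$ Gaussian measurements has optimal error of order $s/m+(H/m)^3$.
* With two sensors, the cubic term of the first signal disappears when the *product* $m_1m_2$ passes the order $H^2$.

The closest signal-dependent results that we know of treat one signal. Luneau, Barbier and Macris [14] compute the asymptotic Bayes error for iid entries from a fixed finite alphabet, and find that it is the energy of the entries below a threshold. Scarlett and Cevher [19] give limits for partial support recovery. In linear regression, Ndaoud [17] removes the factor $\ln(en/s)$ for strong signals by iterated thresholding. The instance-optimal one-bit bounds of Chen and Maleki [6] concern the distance to sparsity, and are the same for all exactly sparse signals.

The new issue for several signals is the coupling between sensors. A row may be masked at one sensor and exposed at another. To bound the error of a *prescribed* signal from below, we have to prove that undecoded rows really act as noise. We use the multiple-access view of support recovery [11] together with a soft-covering computation as in [9]. Comparison with a decoder that knows the instance up to relabelling is borrowed from distribution learning [20].

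### 1.2 Outline

Section 2 fixes the model and the algorithm. The results are stated in Section 3 and proved in Section 4. Section 5 lists what remains open.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The Euclidean norm is $\|\cdot\|$. A matrix $\mathbf X$ has columns $\mathbf x_l$ and rows $\mathbf X_{j,:}$, and $\operatorname{supp}(\mathbf X)$ is the set of its non-zero rows. The vector $\mathbf x_{l,R}$ is $\mathbf x_l$ with the entries outside $R$ set to zero, and $\mathbb R^S$ is the space of vectors supported in $S$. The letters $C,c$ denote positive absolute constants which may change from line to line, and $\lesssim,\gtrsim$ hide such constants. Throughout,
$$\lambda=\ln(en/s),\qquad \Lambda=\lambda+L,\qquad H=s\lambda .$$

## 2 Problem Setup

Let $2\le s\le n$. Denote by $\mathcal X_{s,L}$ the set of $\mathbf X\in\mathbb R^{n\times L}$ with unit columns and $|\operatorname{supp}(\mathbf X)|\le s$. Sensor $l$ has a budget of $m_l\ge s$ bits and reports
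$$y_{i,l}=\operatorname{sign}\langle\mathbf a^{(l)}_i,\mathbf x_l\rangle,\qquad i\in[m_l].$$
Unless stated otherwise, the $\mathbf a^{(l)}_i$ are independent standard Gaussian vectors. They form the rows of $\mathbf A^{(l)}$. We put $\mathbf m=(m_1,\dots,m_L)$. A *decoder* maps all matrices and all bits to estimates $\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_L$.

As in the experiments of [15], a *random ensemble* has a uniformly distributed support of size $s$. Its non-zero part is a standard Gaussian matrix $\mathbf G\in\mathbb R^{s\times L}$ with its columns normalized. It is independent of the measurement matrices.

Our decoder iterates a hard-thresholding step in which each sensor is weighted according to its current accuracy.

**Algorithm 1.** Let $h_l=\lfloor m_l/2\rfloor$, and let $C_0$ be a sufficiently large absolute constant. Given $S\subset[n]$, compute $S^+$ as follows.

1. For each $l$, solve the linear program
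$$\min_{\mathbf z\in\mathbb R^S}\ \sum_{i\le h_l}\big(y_{i,l}\langle\mathbf a_i^{(l)},\mathbf z\rangle\big)_-\quad\text{subject to}\quad\sum_{i\le h_l}y_{i,l}\langle\mathbf a_i^{(l)},\mathbf z\rangle=h_l .$$
Let $\mathbf z_l(S)$ be a minimizer, chosen by a fixed rule and scaled to unit norm. If the program is infeasible, take a fixed unit vector.
2. Let $D_l$ be the set of $i\in(h_l,2h_l]$ with $y_{i,l}\ne\operatorname{sign}\langle\mathbf a_i^{(l)},\mathbf z_l(S)\rangle$. Form the matrix $\mathbf V$ with columns
$$\mathbf v_l=\frac1{\sqrt{|D_l|+s}}\Big(\frac{h_l}{\sqrt{2\pi}}\,\mathbf z_l(S)+\sum_{i\in D_l}y_{i,l}\mathbf a_i^{(l)}\Big).$$
3. Set $S^+=\{j:\|\mathbf V_{j,:}\|^2\ge C_0\Lambda\}$.

Start from $S_0=\emptyset$ and iterate $S_{t+1}=S_t^+$. With $q=\lceil\log_2\max_lm_l\rceil$, return $\hat{\mathbf x}_l=\mathbf z_l(S_{sq})$.

The constraint in step 1 is the normalization of [18], and step 2 is a rescaled step of binary iterative hard-thresholding [10]. All iterations use the same measurements. In total, $(sq+1)L$ linear programs are solved.

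## 3 Main Results

We begin with the quantity that appears in both bounds.

**Definition 1 (Hidden rows).** Let $\mathbf X\in\mathcal X_{s,L}$ and $\mathbf m\in(0,\infty)^L$. A set $R\subset\operatorname{supp}(\mathbf X)$ is *$\mathbf m$-hidden* if
$$\sum_{l=1}^L\frac{m_lX_{j,l}^2}{\|\mathbf x_{l,R}\|+s/m_l}\le\Lambda\qquad\text{for all }j\in R.\tag{2}$$
Unions of hidden sets are hidden, so there is a largest one, $R^*$. We define
$$\mathcal E_l(\mathbf X,\mathbf m)=\|\mathbf x_{l,R^*}\|+s/m_l .$$

One finds $R^*$ by starting from the support and repeatedly deleting a row that violates (2). The value $\mathcal E_l$ is non-increasing in each budget and invariant under row permutations.

**Theorem 2 (Lower bound).** There is an absolute constant $C$ with the following property. Let $n\ge Cs$ and $L\le\lambda$, and let $\mathbf X\in\mathcal X_{s,L}$ have at most $s/2$ non-zero rows. Then there is $\mathbf X'\in\mathcal X_{s,L}$, with $\|\mathbf x_l'-\mathbf x_l\|\le s/m_l$ for all $l$, for which the following holds.

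Suppose that $\boldsymbol\Pi\mathbf X'$ is measured, where $\boldsymbol\Pi$ is a uniformly random permutation matrix. Then every decoder, even one that knows $\mathbf X'$, satisfies for each $l\in[L]$
$$\mathsf P\Big[\|\hat{\mathbf x}_l-\boldsymbol\Pi\mathbf x'_l\|>\tfrac14\,\mathcal E_l(\mathbf X,C\mathbf m)\Big]\ge\frac9{10}.$$
Moreover, $\mathcal E_l(\mathbf X',\kappa\mathbf m)\le\mathcal E_l(\mathbf X,\kappa\mathbf m/2)$ for all $\kappa\in(0,1]$.

**Theorem 3 (Upper bound).** There is an absolute constant $C$ such that, for $L\le e^s$ and any fixed $\mathbf X\in\mathcal X_{s,L}$, Algorithm 1 satisfies with probability at least $1-e^{-5s}$
$$\|\hat{\mathbf x}_l-\mathbf x_l\|\le C\,\mathcal E_l(\mathbf X,\mathbf m/C)\qquad\text{for all }l\in[L].$$

**Remark 4.** (i) Suppose that both theorems apply. By the last claim of Theorem 2, Algorithm 1 has error at most $C\mathcal E_l(\mathbf X,\mathbf m/(2C))$ on $\boldsymbol\Pi\mathbf X'$. So the bounds match on the same instances, for each signal separately. The perturbation accounts for the term $s/m_l$, since a decoder that knows all values and locates all rows makes no error.

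(ii) Sum (2) over $j\in R^*$ and use $a^2/(a+b)\ge a-b$. This gives
$$\sum_lm_l\,\mathcal E_l(\mathbf X,\mathbf m)\le s\Lambda+2sL\le3s\Lambda .$$
Take equal budgets, $L\le e^s$, and the hypothesis $mL\gtrsim\delta^{-2}s\Lambda$ of [15]. For a fixed ensemble, the mean error per signal is then $O(\delta^2)$. The uniform bound of [15] gives $O(\sqrt\delta)$.

(iii) For $\lambda\le L\le e^s$ and equal budgets, the mean error is therefore $O(s/m)$, the order attainable with known support. We do not claim optimality for each individual signal when $L>\lambda$.

For random ensembles, the errors can be computed explicitly.

**Theorem 5 (Random ensembles).** There are absolute constants $C,c>0$ such that the following holds for a random ensemble with $n\ge Cs$. The guarantees for Algorithm 1 hold with probability at least $9/10$, and the lower bounds with probability at least $1/2$.

(i) Let $2\le L\le e^s$, $m_1=\dots=m_L=m$ and $0<\varepsilon\le c$. If $m\ge C(s/\varepsilon+H/L)$, Algorithm 1 recovers every signal to within $\varepsilon$. If $m\le c(s/\varepsilon+H/L)$, then $\|\hat{\mathbf x}_1-\mathbf x_1\|>\varepsilon$ for every decoder and every choice of matrices independent of the ensemble.

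(ii) Let $L=2$ and $m_1m_2\ge CH^2$. Then Algorithm 1 has errors at most $Cs/m_1$ and $Cs/m_2$.

(iii) Let $n\le e^s$ and $m_1\ge H$. Suppose that $L=1$, or that $L=2$ and $m_1m_2\le cH^2$. Put
$$\varepsilon_1=\frac s{m_1}+\Big(\frac H{m_1}\Big)^3 .$$
Then Algorithm 1 recovers $\mathbf x_1$ to within $C\varepsilon_1$, and every decoder has $\|\hat{\mathbf x}_1-\mathbf x_1\|>c\,\varepsilon_1$.

**Remark 6.** Let $Cs\le n\le e^s$ and take Gaussian matrices.

(i) Two random signals are recovered to within $O(1/\lambda)$ from $O(H)$ bits *in total*. One signal alone needs $\Omega(\lambda^{1/3}H)$ bits for the same accuracy. Thus two signals can be cheaper than one, by an unbounded factor.

(ii) For $m_1\ge H$, a second sensor does not change the order of the first signal's error until $m_2$ reaches the order $H^2/m_1$. A further constant factor makes it as useful as knowing the support.

## 4 Proofs

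Section 4.1 contains the information-theoretic argument behind the lower bounds. Theorems 2, 3 and 5 are proved in Sections 4.2, 4.3 and 4.4.

### 4.1 Hidden rows act as noise

The first lemma bounds what one bit reveals about a part of its noise.

**Lemma 7.** Let $0<\sigma\le1$ and $0\le\rho\le1$. Let $\gamma\sim\mathcal N(0,1-\sigma^2)$ and $g,g'\sim\mathcal N(0,1)$ be independent, and put
$$y=\operatorname{sign}\big(\gamma+\sigma(\sqrt\rho\,g+\sqrt{1-\rho}\,g')\big).$$
Then
$$\mathsf E\bigg[\Big(\frac{\mathsf P[y\mid\gamma,g]}{\mathsf P[y\mid\gamma]}\Big)^{1/2}\bigg]\le1+\sqrt2\,\sigma\rho .$$

*Proof.* Let $f$ be the indicator of a half-line, and let $F_t$ be its evolution under the Ornstein–Uhlenbeck semigroup. Integrals are taken with respect to the standard Gaussian measure. The function $\phi(t)=\int F_t^{3/2}-(\int f)^{3/2}$ satisfies
$$\phi'(t)=-\frac34\int F_t^{-1/2}(F_t')^2 .$$
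Beckner's inequality [2] states that $\int u^2-(\int|u|^p)^{2/p}\le(2-p)\int(u')^2$ for $1\le p\le2$. Taking $u=F_t^{3/4}$ and $p=4/3$ gives $\phi\le-\phi'/2$. Hence $\phi(t)\le e^{-2t}\phi(0)$, a known consequence [5].

Fix $\gamma$ and put $p_\pm=\mathsf P[y=\pm1\mid\gamma]$. As a function of $g$, the probability $\mathsf P[y=\pm1\mid\gamma,g]$ is such an $F_t$, with $e^{-2t}=\rho$. The conditional expectation given $\gamma$ is therefore at most
$$\sum_\pm p_\pm^{-1/2}\big(p_\pm^{3/2}+\rho(p_\pm-p_\pm^{3/2})\big)=1+\rho(\sqrt{p_+}+\sqrt{p_-}-1)\le1+\rho\,e^{-\gamma^2/(4\sigma^2)} .$$
Here we used $\min\{p_+,p_-\}\le e^{-\gamma^2/(2\sigma^2)}$. Finally, $\mathsf E\,e^{-\gamma^2/(4\sigma^2)}=\sqrt2\sigma/\sqrt{1+\sigma^2}$. ∎

**Lemma 8.** There is an absolute constant $c_0>0$ with the following property. Let $\mathbf X\in\mathcal X_{s,L}$ and $B=\lfloor n/s\rfloor\ge1/c_0$. Let $R\subset\operatorname{supp}(\mathbf X)$ satisfy $\sigma_l:=\|\mathbf x_{l,R}\|>0$ for all $l$, and
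$$w_j:=\sum_l\frac{m_lX_{j,l}^2}{\sigma_l}\le c_0\ln B\qquad\text{for all }j\in R .$$
Suppose that $\boldsymbol\Pi\mathbf X$ is measured, with $\boldsymbol\Pi$ uniformly random. Then, for every decoder and every $l$ with $c_0m_l\sigma_l\ge sB^{-1/4}$,
$$\mathsf P\big[\|\hat{\mathbf x}_l-\boldsymbol\Pi\mathbf x_l\|\le\sigma_l/2\big]\le1/10 .$$

*Proof.* Put $\eta=1/800$. Choose $c_0$ so that $2\sqrt2c_0\le\eta$ and $\ln2\le\eta\ln(1/c_0)$.

*Step 1: Side information.* Assign uniformly random disjoint blocks of $B$ coordinates to the non-zero rows of $\mathbf X$. Place row $j$ at a uniform position $\beta_j$ in its block, independently over $j$. The result has the law of $\boldsymbol\Pi\mathbf X$. We reveal the blocks and all $\beta_j$ with $j\notin R$, and condition on them. From now on $\beta=(\beta_j)_{j\in R}$.

The revealed rows contribute independent terms $\gamma_{i,l}\sim\mathcal N(0,1-\sigma_l^2)$ to the unquantized measurements. Let $\mathbf A'$ consist of the columns of all $\mathbf A^{(l)}$ in the blocks belonging to $R$. The other columns affect the posterior of $\beta$ only through $\gamma$. So we may take the data to be $\mathcal D=(\mathbf A',\gamma,\mathbf y)$.

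Let $\mathbf c_j$ collect the $\beta_j$-th columns of all $\mathbf A^{(l)}$. For $U\subset R$, let $p_U$ be the conditional probability of the observed $\mathbf y$ given $\gamma$ and $(\mathbf c_j)_{j\in U}$. The ratio $p_U/p_\emptyset$ is a product of independent factors, one for each bit. Lemma 7, applied with $\sigma=\sigma_l$ and $\rho=\|\mathbf x_{l,U}\|^2/\sigma_l^2$, yields
$$\mathsf E\,(p_U/p_\emptyset)^{1/2}\le\exp\Big(\sqrt2\sum_{j\in U}w_j\Big).\tag{3}$$

*Step 2: Information about a subset of rows.* Let $Q\subset R$. Since $\beta$ is independent of $(\mathbf A',\gamma)$, the mutual information satisfies
$$I(\beta_Q;\mathcal D)\le I(\beta_Q,\mathbf A';\mathbf y\mid\gamma)=\mathsf E\ln\frac{\mathsf P[\mathbf y\mid\mathbf A',\gamma,\beta_Q]}{p_\emptyset}.$$
The numerator is the fraction of placements $\beta'$ that produce $\mathbf y$, among those with $\beta'_Q=\beta_Q$.

Condition on $\beta$, $\gamma$ and $(\mathbf c_j)_{j\in R}$. The unused columns of $\mathbf A'$ remain independent and Gaussian. A placement that agrees with $\beta$ exactly on $U\supset Q$ thus produces $\mathbf y$ with probability $p_U$. Such placements make up a fraction of at most $B^{-|U\setminus Q|}$.

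We apply Jensen's inequality conditionally. We then use subadditivity of the square root, Jensen's inequality again, and (3):
$$\begin{aligned}
I(\beta_Q;\mathcal D)&\le\mathsf E\ln\sum_{U\supset Q}B^{-|U\setminus Q|}\frac{p_U}{p_\emptyset}\\
&\le2\ln\sum_{U\supset Q}B^{-|U\setminus Q|/2}\,\mathsf E\Big(\frac{p_U}{p_\emptyset}\Big)^{1/2}\\
&\le2\sqrt2\sum_{j\in Q}w_j+2\sum_{j\in R\setminus Q}\ln\big(1+B^{-1/2}e^{\sqrt2w_j}\big)\\
&\le\eta|Q|\ln B+2sB^{-1/4}.
\end{aligned}\tag{4}$$

*Step 3: Few rows can be located.* Draw $\tilde\beta$ from the posterior given $\mathcal D$, conditionally independently of $\beta$. Put $\pi_j=\mathsf P[\tilde\beta_j=\beta_j]$. Fano's inequality gives $I(\beta_j;\mathcal D)\ge(\pi_j-\eta)\ln B$.

Let $Q=\{j\in R:\pi_j>3\eta\}$. The $\beta_j$ are independent, so
$$I(\beta_Q;\mathcal D)\ge\sum_{j\in Q}I(\beta_j;\mathcal D)\ge2\eta|Q|\ln B .$$
Together with (4), this shows $\eta|Q|\ln B\le2sB^{-1/4}$. For $l$ as in the statement, it follows that
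$$\|\mathbf x_{l,Q}\|^2\le\frac{\sigma_l}{m_l}\sum_{j\in Q}w_j\le\frac{\sigma_l}{m_l}\,sB^{-1/4}\le\eta\sigma_l^2 .$$
Hence the overlap $O=\sum_{j\in R}X_{j,l}^2\mathbb 1[\tilde\beta_j=\beta_j]$ has $\mathsf E\,O\le4\eta\sigma_l^2$.

*Step 4: From overlap to error.* The two versions of the $l$-th signal given by $\beta$ and $\tilde\beta$ have squared distance $2(\sigma_l^2-O)$. If both lie within $\sigma_l/2$ of $\hat{\mathbf x}_l$, then $O\ge\sigma_l^2/2$. By Markov's inequality, this has probability at most $8\eta=1/100$. By conditional independence and Jensen's inequality, it has probability at least the square of the decoder's success probability. ∎

### 4.2 Proof of Theorem 2

We realize the term $s/m_l$ by adding small rows, which are themselves hidden. Put $K=8/c_0$ and $\delta_l=s/(Km_l)\le1$. Choose a set $T_0$ of size $\lceil s/2\rceil$ disjoint from $\operatorname{supp}(\mathbf X)$, and define
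$$\mathbf x_l'=\frac{\mathbf x_l+\delta_l|T_0|^{-1/2}\mathbf 1_{T_0}}{\sqrt{1+\delta_l^2}} .$$
Then $\mathbf X'\in\mathcal X_{s,L}$ and $\|\mathbf x'_l-\mathbf x_l\|\le\arctan\delta_l\le s/m_l$.

Let $R^*$ be the largest $K\mathbf m$-hidden set of $\mathbf X$. We apply Lemma 8 to $\mathbf X'$ and $R=R^*\cup T_0$. Here
$$\sigma_l=\Big(\frac{\|\mathbf x_{l,R^*}\|^2+\delta_l^2}{1+\delta_l^2}\Big)^{1/2}\ge\frac12\,\mathcal E_l(\mathbf X,K\mathbf m)\ge\frac{\delta_l}2 .$$
For $j\in R^*$, condition (2) gives $w_j\le2\Lambda/K\le4\lambda/K$. For $j\in T_0$, we have
$$w_j\le\sum_l\frac{4m_l\delta_l}s=\frac{4L}K\le\frac{4\lambda}K .$$
If $n/s$ exceeds a large absolute constant, then $\lambda\le2\ln B$, and so $w_j\le c_0\ln B$. In this case also $c_0m_l\sigma_l\ge c_0s/(2K)\ge sB^{-1/4}$ for every $l$. Lemma 8 and the monotonicity of $\mathcal E_l$ prove the lower bound.

For the last claim, let $R'$ be $\kappa\mathbf m$-hidden for $\mathbf X'$, and put $R''=R'\cap\operatorname{supp}(\mathbf X)$. Then
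$$\|\mathbf x'_{l,R'}\|+\frac s{\kappa m_l}\le\|\mathbf x_{l,R''}\|+\frac{2s}{\kappa m_l}.$$
Since $X_{j,l}^2/2\le(X'_{j,l})^2$, the set $R''$ is $\kappa\mathbf m/2$-hidden for $\mathbf X$. The claim follows from the same display. ∎

### 4.3 Proof of Theorem 3

Let $T=\operatorname{supp}(\mathbf X)$ and
$$d_l(S)=\|\mathbf x_{l,S^c}\|+s/m_l .$$
We first analyse one iteration for a deterministic $S$. A union bound will then allow the measurements to be reused.

**Lemma 9.** Fix $l$ and $S$ with $|S|\le2s$. With probability at least $1-e^{-12s}$, we have $\|\mathbf z_l(S)-\mathbf x_l\|\lesssim d_l(S)$.

*Proof.* We drop the index $l$. Put $\sigma=\|\mathbf x_{S^c}\|$ and $\delta=\sigma+Ks/h$, where $K$ is a large absolute constant. We may assume that $\delta$ is below a small absolute constant, since the claim is trivial otherwise.

Write $y_i\mathbf a_i=|g_i|\mathbf x+\boldsymbol\xi_i$ with $g_i=\langle\mathbf a_i,\mathbf x\rangle$. The $\boldsymbol\xi_i$ are standard Gaussian in $\mathbf x^\perp$ and independent of the $g_i$. Let $\mathcal W$ be the projection of $\mathbb R^S$ onto $\mathbf x^\perp$, so that $\dim\mathcal W\le2s$. Let $F$ be the objective of the linear program, and let $I=\{i\le h:|g_i|\le\delta\}$. Bars denote averages over $i\le h$.

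The following four statements hold together with probability at least $1-Ce^{-ch\delta}$. This is at least $1-e^{-12s}$ for large $K$.

(a) $\frac12\le\overline{|g|}\le1$, and $|\langle\bar{\boldsymbol\xi},\mathbf w\rangle|\le\|\mathbf w\|/4$ for all $\mathbf w\in\mathcal W$.

(b) $|I|\ge h\delta/2$.

(c) $\sum_{i\in I}\langle\boldsymbol\xi_i,\mathbf w\rangle_-\ge|I|\,\|\mathbf w\|/4$ for all $\mathbf w\in\mathcal W$.

(d) $F(\mathbf x_S)\lesssim h\delta^2$.

Statements (a) and (b) are standard Gaussian and binomial tail bounds.

For (c), condition on $I$ satisfying (b). For unit $\mathbf w$, the sum has mean $|I|/\sqrt{2\pi}$. By symmetrization and contraction [13, Thm. 4.12], its largest deviation over the unit sphere of $\mathcal W$ has mean at most $4\sqrt{2s|I|}$. This deviation is a $\sqrt{|I|}$-Lipschitz function of $(\boldsymbol\xi_i)_{i\in I}$. Since $|I|\ge Ks/2$, Gaussian concentration gives (c).

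For (d), write $\langle\mathbf a_i,\mathbf x_S\rangle=\sqrt{1-\sigma^2}\,g_i'$ and $\langle\mathbf a_i,\mathbf x_{S^c}\rangle=\sigma g_i''$, with independent standard Gaussians $g_i',g_i''$. The $i$-th term of $F(\mathbf x_S)$ vanishes unless $\sqrt{1-\sigma^2}|g_i'|\le\sigma|g_i''|$. It is therefore at most $\delta Y_i$, where
$$Y_i=|g_i''|\,\mathbb 1\big[|g_i'|\le2\delta|g_i''|\big].$$
Since $\mathsf E\,e^{Y_i}\le1+C\delta$, Markov's inequality gives $\sum_iY_i\le(C+1)h\delta$ with probability at least $1-e^{-h\delta}$.

Now assume (a)–(d). The constraint of the program reads $\langle\mathbf b,\mathbf z\rangle=1$, where $\mathbf b=\overline{|g|}\,\mathbf x+\bar{\boldsymbol\xi}$. By (a), we have $\langle\mathbf b,\mathbf x_S\rangle\ge1/4$, and $\langle\mathbf b,\mathbf z\rangle\le2\|\mathbf z\|$ on $\mathbb R^S$. So the program is feasible, and its normalized minimizer $\mathbf z$ satisfies $F(\mathbf z)\le8F(\mathbf x_S)$.

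Write $\mathbf z=t\mathbf x+\mathbf w$ with $\mathbf w\in\mathcal W$. By (c) and (d),
$$|I|\,(\|\mathbf w\|/4-\delta)\le F(\mathbf z)\lesssim h\delta^2 .$$
By (b), it follows that $\|\mathbf w\|\lesssim\delta$. In particular $\|\mathbf w\|\le1/2$ and $|t|\ge\sqrt3/2$. Then (a) and $\langle\mathbf b,\mathbf z\rangle>0$ force $t>0$. Hence $\|\mathbf z-\mathbf x\|\le\sqrt2\|\mathbf w\|\lesssim\delta\lesssim d(S)$. ∎

Let $\mathcal F=\{S\subset[n]:|S\setminus T|\le s/\lambda\}$. Its members have at most $2s$ elements, and
$$|\mathcal F|\le2^s(en\lambda/s)^{s/\lambda}\le e^{3s}.$$

**Lemma 10.** There is an absolute constant $C_1\ge2$ such that the following holds for $L\le e^s$ and fixed $S\in\mathcal F$. Define
$$R(S)=\Big\{j\in T:\sum_l\frac{m_lX_{j,l}^2}{d_l(S)}\le C_1\Lambda\Big\}.$$
With probability at least $1-4e^{-11s}$, the conclusion of Lemma 9 holds for all $l$, we have $S^+\in\mathcal F$, and
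$$d_l(S^+)\le\tfrac12d_l(S)+\|\mathbf x_{l,R(S)}\|+C_1s/m_l\qquad\text{for all }l.\tag{5}$$

*Proof.* Lemma 9 holds for all $l$ except with probability $e^{-11s}$. We condition on the first $h_l$ measurements of every sensor and assume that it does.

*Step 1: One sensor.* Drop the index $l$ and put $N=|D|$. Let $\mathbf P$ be the orthogonal projection onto a plane containing $\mathbf x$ and $\mathbf z=\mathbf z(S)$. For $h<i\le2h$, put $\boldsymbol\zeta_i=\mathbb 1[i\in D]\,y_i\mathbf P\mathbf a_i$. We have
$$p:=\mathsf P[i\in D]\le\|\mathbf x-\mathbf z\|/2,\qquad\mathsf E\,\boldsymbol\zeta_i=(\mathbf x-\mathbf z)/\sqrt{2\pi}.$$
The first formula holds because $p$ is the angle between $\mathbf x$ and $\mathbf z$ divided by $\pi$. The second follows from $\mathsf E[\operatorname{sign}\langle\mathbf a,\mathbf x\rangle\,\mathbf a]=\sqrt{2/\pi}\,\mathbf x$.

The set $D$ and the bits $y_i$ depend only on the $\mathbf P\mathbf a_i$. After enlarging the probability space, we may therefore write
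$$\sum_{i\in D}y_i(\mathrm{Id}-\mathbf P)\mathbf a_i=\sqrt N(\mathrm{Id}-\mathbf P)\mathbf g$$
with a standard Gaussian vector $\mathbf g\in\mathbb R^n$. Consequently, $\mathbf v=\omega\mathbf x+\theta\mathbf g+\mathbf r$, where
$$\omega=\frac h{\sqrt{2\pi(N+s)}},\qquad\theta=\sqrt{\frac N{N+s}}\le1,\qquad\mathbf r=\frac{\sum_i(\boldsymbol\zeta_i-\mathsf E\boldsymbol\zeta_i)}{\sqrt{N+s}}-\theta\mathbf P\mathbf g .$$

The event $i\in D$ depends only on the direction of $\mathbf P\mathbf a_i$, which is independent of its length. Thus $\mathsf E\|\boldsymbol\zeta_i\|^k\le p\,k!\,C^k$ for $k\ge2$. Apply Bernstein's inequality [3, Thm. 2.10] to $N$ and to both coordinates of the sum. This gives a random variable $u\ge0$ with $\mathsf P[u>t]\le6e^{-t}$ and
$$|N-hp|+\Big\|\sum_i(\boldsymbol\zeta_i-\mathsf E\boldsymbol\zeta_i)\Big\|\lesssim\sqrt{hpu}+u .$$
In particular, $hp\lesssim N+u$ and $N\lesssim hp+u$. If $u\lesssim s$, we conclude that
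$$\|\mathbf r\|^2\lesssim u+\|\mathbf P\mathbf g\|^2,\qquad N+s\lesssim m\,d(S),\qquad\omega^2\gtrsim m/d(S).\tag{6}$$

*Step 2: All sensors.* The sensors are independent and $L\le e^s$. Except with probability $2e^{-11s}$, we therefore have
$$\max_lu_l\lesssim s,\qquad\sum_l\big(u_l+\|\mathbf P_l\mathbf g_l\|^2\big)\lesssim L+s .$$
Then (6) holds for all $l$, and $\sum_l\|\mathbf r_l\|^2\lesssim L+s$.

Let $\boldsymbol\Gamma$ be the standard Gaussian matrix with columns $\mathbf g_l$. For each row,
$$\mathsf E\exp\Big(\tfrac14\big(\|\boldsymbol\Gamma_{j,:}\|^2-4\Lambda\big)_+\Big)\le1+2^{L/2}e^{-\Lambda}\le1+\frac sn .$$
So $\sum_j(\|\boldsymbol\Gamma_{j,:}\|^2-4\Lambda)_+\le48s$, except with probability $e^{-11s}$. The noise matrix $\mathbf W$ with columns $\theta_l\mathbf g_l+\mathbf r_l$ thus obeys
$$\sum_j\big(\|\mathbf W_{j,:}\|^2-8\Lambda\big)_+\le C_2(s+L),$$
where the absolute constant $C_2$ does not depend on $C_0$.

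Choose $C_0\ge16+2C_2$, and let $J=\{j:\|\mathbf W_{j,:}\|^2\ge C_0\Lambda\}$. If $J\neq\emptyset$, then $L\le\Lambda|J|$, and so
$$\sum_{j\in J}\|\mathbf W_{j,:}\|^2\le(8+C_2)\Lambda|J|+C_2s\le\frac12\sum_{j\in J}\|\mathbf W_{j,:}\|^2+C_2s .$$
In every case,
$$\sum_{j\in J}\|\mathbf W_{j,:}\|^2\le2C_2s,\qquad|J|\le s/\lambda .\tag{7}$$

*Step 3: Thresholding.* Outside $T$, the rows of $\mathbf V$ and $\mathbf W$ agree. Hence $S^+\setminus T\subset J$, and $S^+\in\mathcal F$.

For a missed row $j\in T\setminus S^+$, the triangle inequality gives
$$\Big(\sum_l\omega_l^2X_{j,l}^2\Big)^{1/2}\le\sqrt{C_0\Lambda}+\|\mathbf W_{j,:}\| .$$
If $j\notin J$, then (6) shows that $j\in R(S)$, provided that $C_1$ is large. If $j\in J$, the right-hand side is at most $2\|\mathbf W_{j,:}\|$. By (6) and (7), the missed rows in $J$ thus have squared norm at most $C_1s\,d_l(S)/m_l$ in column $l$. Since
$$\sqrt{C_1s\,d_l(S)/m_l}\le\tfrac12d_l(S)+\tfrac12C_1s/m_l ,$$
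we obtain (5). ∎

*Proof of Theorem 3.* With probability at least $1-4e^{-8s}\ge1-e^{-5s}$, Lemma 10 holds for all $S\in\mathcal F$ at once. On this event, all iterates $S_t$ belong to $\mathcal F$.

Put $\mathbf m'=\mathbf m/(3C_1)$ and $b_l(R)=\|\mathbf x_{l,R}\|+s/m'_l$. Define $R_0=T$ and
$$R_{k+1}=\Big\{j\in T:\sum_l\frac{m_l'X_{j,l}^2}{b_l(R_k)}\le\Lambda\Big\}.$$
The map $R_k\mapsto R_{k+1}$ is monotone, so these sets decrease. Hence $R_{s+1}=R_s$, and $R_s$ is $\mathbf m'$-hidden. We claim that
$$d_l(S_t)\le3b_l(R_k)\qquad\text{for all }l\text{ and all }t\ge kq .\tag{8}$$
This is clear for $k=0$. Assume it for $k$. Then $R(S_t)\subset R_{k+1}$ for $t\ge kq$, and (5) gives
$$d_l(S_{t+1})\le\tfrac12d_l(S_t)+b_l(R_{k+1}).$$
Always $d_l\le2$, and $2^{1-q}\le s/m_l'\le b_l(R_{k+1})$. Iterating at least $q$ times proves (8) for $k+1$.

Finally, Lemma 9 and (8) with $k=s$ yield
$$\|\hat{\mathbf x}_l-\mathbf x_l\|\lesssim b_l(R_s)\le\mathcal E_l(\mathbf X,\mathbf m').\qquad∎$$

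### 4.4 Proof of Theorem 5

*Upper bounds.* By Theorem 3, it suffices to bound $\mathcal E_l(\mathbf X,\mathbf m/C)$. We rename $\mathbf m/C$ as $\mathbf m$, which only changes constants. Let $R$ be the largest hidden set, and put
$$M=\max_lm_l\,\mathcal E_l(\mathbf X,\mathbf m),\qquad Y_j=\sum_lm_l^2G_{j,l}^2 .$$
By (2), every $j\in R$ satisfies $\sum_lm_l^2X_{j,l}^2\le M\Lambda$. Summing over $R$ gives $(M-s)^2\le|R|M\Lambda$.

With probability at least $0.99$, all columns of $\mathbf G$ have squared norm $O(s)$. Then $Y_j\le CsM\Lambda$ for all $j\in R$.

Daniels' inequality [8] concerns iid variables with a continuous distribution function $F$. It states that their empirical distribution function is bounded by $KF$ everywhere with probability $1-1/K$. We apply it to the $Y_j$ with $K=100$. With probability at least $0.98$, therefore, either $M\le2s$ or
$$M\le4|R|\Lambda\le400\,s\Lambda\,F(CsM\Lambda),\tag{9}$$
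where $F$ is the distribution function of $Y_1$.

In case (i), the number $\kappa=s\Lambda/(mL)$ is below a small absolute constant, and $M\le2m$. We have $F(t)\le(et/(m^2L))^{L/2}$. Since $L\ge2$, inequality (9) would give
$$M\lesssim\kappa mL\,(C\kappa M/m)^{L/2}\lesssim\kappa^2L\,(2C\kappa)^{L/2-1}M .$$
This is impossible for small $\kappa$, uniformly in $L$. So $M\le2s$.

In case (ii), we have $F(t)\le t/(2m_1m_2)$ and $\Lambda\le3\lambda$. Now (9) would give $M\lesssim MH^2/(m_1m_2)$, which is again impossible. So $M\le2s$.

In case (iii), we have $F(t)\le\sqrt t/m_1$. Then (9) gives $M\lesssim H\sqrt{MH}/m_1$. Hence $M\lesssim s+H^3/m_1^2$ in both alternatives.

As $\mathcal E_l\le M/m_l$, all upper bounds follow.

*Lower bounds by counting.* Fix arbitrary matrices. The first argument is the one of [10]. Reveal the support $T$ and all signals except $\mathbf x_1$. Then $\mathbf x_1$ is uniform on the unit sphere of $\mathbb R^T$. Outside a null set, it produces at most $2(em_1/(s-1))^{s-1}$ sign patterns [7]. A ball of radius $\varepsilon$ has probability at most $(C\varepsilon)^{s-1}$. Hence
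$$\mathsf P\big[\|\hat{\mathbf x}_1-\mathbf x_1\|\le cs/m_1\big]\le1/2\tag{10}$$
for a small absolute $c$.

Next, suppose that $mL\le cH$. For a small absolute $c'$, with probability at least $0.9$, any $\lceil s/2\rceil$ non-zero entries of $\mathbf x_1$ have joint norm greater than $2c'$. This follows from a union bound over at most $2^s$ sets and the bound $\mathsf P[\chi^2_k\le t]\le(et/k)^{k/2}$.

On this event, suppose that $\|\hat{\mathbf x}_1-\mathbf x_1\|\le c'$. The best $s$-term approximation of $\hat{\mathbf x}_1$ is then within $2c'$ of $\mathbf x_1$. So its support $\hat T$ contains at least half of $T$. A fixed $\hat T$ does so with probability at most $2^s(s/n)^{s/2}$, and there are at most $2^{mL}$ possible outputs. The success probability is therefore at most
$$0.1+2^{mL+s}(s/n)^{s/2}\le1/2 .$$
Together with (10), this proves the lower bound in (i).

*Lower bound in (iii).* Let $c_1$ be a small absolute constant, and let $K$ be large in terms of $c_1$. By (10), we may assume that $(H/m_1)^3\ge Ks/m_1$. Put $a=(c_1H/m_1)^2\le1$. Since $\lambda\le s$, we have $sa\ge c_1^2Ks/\lambda\ge c_1^2K$. Define
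$$R=\big\{j:\ a/2\le|G_{j,1}|\le a,\ \ 1/2\le|G_{j,2}|\le1\big\}.$$
For $L=1$, omit the second condition and all terms belonging to the second sensor.

With probability at least $0.9$, we have $|R|\gtrsim sa$, and the columns of $\mathbf G$ have squared norms of order $s$. Condition on such a $\mathbf G$. The ensemble is then a uniformly random row permutation of a fixed one. In the notation of Lemma 8, we have $\sigma_1\gtrsim a^{3/2}$ and $\sigma_2\gtrsim a^{1/2}$. For $j\in R$,
$$w_j\lesssim\frac{m_1a^{1/2}+m_2a^{-1/2}}s=\Big(c_1+\frac{m_1m_2}{c_1H^2}\Big)\lambda .$$
This yields $w_j\le c_0\ln B$ if $c_1$ is small, $m_1m_2\le c_1^2H^2$, and $n\ge Cs$. Moreover $m_1\sigma_1\gtrsim c_1^3Ks$, so Lemma 8 applies with $l=1$. With overall probability at least $0.81$, the error exceeds $\sigma_1/2\gtrsim(H/m_1)^3\gtrsim\varepsilon_1$. ∎

## 5 Conclusion

For Gaussian matrices, $n\ge Cs$ and $L\le\min\{\ln(en/s),e^s\}$, the hidden rows determine the optimal error of every signal, up to constants and in the local sense of Theorem 2. For the random ensembles of [15], a second signal already suffices to make the cost of finding the support independent of the target accuracy.

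Two questions remain. For $L>\ln(en/s)$, we obtain the known-support error on average, but the optimal error of an individual signal is open. In addition, our constants are large, and it would be interesting to locate the threshold for $m_1m_2$ exactly.
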